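\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ku}{\mathcal{K}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\HS}{\ensuremath{\mathsf{HS}}}
\newcommand{\PHS}{\ensuremath{\mathsf{PHS}}}
\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\AB}{\ensuremath{\mathsf{AB}}}
\newcommand{\Frag}{\ensuremath{\mathsf{AB\overline{B}\,\overline{B}_w}}}
\newcommand{\PFrag}{\ensuremath{\mathsf{P}(\Frag)}}
\newcommand{\EXPSPACE}{\textnormal{\textsc{Expspace}}}
\newcommand{\dia}[1]{\langle\mathrm{#1}\rangle}
\newcommand{\bx}[1]{[\mathrm{#1}]}
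\newcommand{\diaBt}{\langle\overline{\mathrm{B}}\rangle}
\newcommand{\diaBtW}{\langle\overline{\mathrm{B}}_w\rangle}
\newcommand{\len}{\mathsf{len}}
\newcommand{\Right}{\mathit{right}}
\newcommand{\Left}{\mathit{left}}
\newcommand{\Short}{\mathit{short}}
\newcommand{\same}{\mathit{same}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\hist}{\mathit{hist}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Always}{\mathsf{G}}

\title{A Direct Proof for Parametric Interval Temporal Logic\\ over Infinite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric \HS\ (\PHS) adds parametric bounds on interval lengths to the interval temporal logic of Halpern and Shoham. It is interpreted over infinite traces under the homogeneity assumption, and each parameter is either upward or downward. Bozzelli and Peron proved that satisfiability and model checking, with the parameter values existentially quantified, are decidable for \PHS. For the fragment \PFrag\ they proved \EXPSPACE-completeness and doubly exponential bounds on the parameter values. We give a simpler proof of these results. It rests on one observation: in the parameter-free fragment, the subformulas true at an interval are determined by its right endpoint and by the subformulas true at some proper prefix. This gives a B\"uchi automaton directly, with no detour through hybrid logic. The parameters are removed by a single substitution, which uses the known alternating color technique. The only theorems we import are those of B\"uchi and Savitch.
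\end{abstract}

\section{Introduction}

\textbf{Interval temporal logic \HS.} The logic \HS\ of Halpern and Shoham~\cite{HS91} evaluates formulas at intervals and moves between intervals along Allen's relations~\cite{All83}. In the \emph{trace-based semantics}~\cite{BMMPS19}, the intervals are the finite infixes of an infinite word, and a proposition is true at an interval when it is true at all its positions (\emph{homogeneity}). In this setting \HS\ defines the same languages as \LTL~\cite{BMMPS19}, but can be exponentially more succinct~\cite{BP22}.

\medskip\noindent
\textbf{Parametric extensions.} Parametric \LTL~\cite{AETP01} and Prompt \LTL~\cite{KPV09} let a specification demand a time bound without naming its value. Bozzelli and Peron~\cite{BP22} carried this idea to intervals with the logic \PHS. Their main results (Theorems~2 and~3 of~\cite{BP22}) say that satisfiability and model checking are decidable for \PHS, and \EXPSPACE-complete for its fragment \PFrag. For that fragment, parameter values doubly exponential in the formula, and linear in the Kripke structure, suffice.

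Their proof, the only one we know of, is a chain of reductions. Equivalences specific to each modality reduce \PHS\ to a prompt fragment. The alternating color technique~\cite{KPV09} leads from there to \HS, which is then translated into linear-time hybrid logic. The essential doubly exponential automaton comes from a theorem of Bozzelli and Lanotte on one-variable hybrid logic~\cite{BL10}. Model checking also calls on the algorithm of~\cite{KPV09} for pumpable fair paths, and hardness is adapted from a result on finite words~\cite{BMPS21}. Hybrid logic is likewise the route taken for a related quantitative logic in~\cite{BP22b}.

\medskip\noindent
\textbf{Our contribution.} We prove the same two theorems in full (Theorems~\ref{thm:sat} and~\ref{thm:mc}), with three simplifications.
\begin{itemize}
\item We read each constraint as a positive test on the length of the current interval. One substitution then removes all parameters, whatever the modality (Lemma~\ref{lem:marks}). The prompt fragment and the equivalences leading to it are not needed.
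\item We write down the doubly exponential automaton directly (Proposition~\ref{prop:aut}). Its states are tables, and its transitions restate the semantic clauses. This replaces both the translation into hybrid logic and the theorem of~\cite{BL10}, and it is the main saving.
\item Each decision problem becomes one ordinary B\"uchi emptiness test.
\end{itemize}
We also prove the lower bounds. One encoding gives both hardness and the optimality of the double exponential, for which~\cite{BP22} has a separate construction.

Several ideas are inherited. Our marks are the color changes of Kupferman, Piterman and Vardi~\cite{KPV09}, and the pumping step for model checking is also theirs; both are used in~\cite{BP22}. Minimizing downward parameters and reading a bound off an ultimately periodic model go back to~\cite{AETP01}. Grouping interval types by right endpoint, and tracking what holds at prefixes, are familiar from compass structures~\cite{MPSS10,BMPS21}. Such groups serve as automaton states over finite words in~\cite{BMMPS20}. Our acceptance condition is modelled on the one for \LTL~\cite{VW94}, and our lower bound matches addresses as in~\cite{BMPS21}.

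\section{Preliminaries}\label{sec:prel}

Let $\AP$ be a finite set of propositions. A \emph{trace} is an infinite word $w=w(0)w(1)\cdots$ over $2^{\AP}$.

\medskip\noindent
\textbf{Kripke structures.} A Kripke structure $\Ku$ has a finite set of states, an initial state, a left-total edge relation, and a label $\Lab(s)\subseteq\AP$ for each state $s$. We write $|\Ku|$ for the number of states, and $\Lang(\Ku)$ for the set of traces labelling infinite paths from the initial state.

\medskip\noindent
\textbf{B\"uchi automata.} Our automata are nondeterministic and may have several initial states. A run is accepting if it visits accepting states infinitely often. The requirement to visit each of several sets infinitely often reduces to this by adding a counter that cycles through the sets.

An automaton with $N$ states that accepts some word accepts a word $xy^\omega$ with $|x|,|y|\le N$: take a shortest path to an accepting state on a cycle, and a shortest cycle through that state. Such a path and cycle can be guessed one transition at a time. Call an automaton, depending on some input, \emph{exponentially presented} if its states are the bit strings of a given exponential length, and its initial states, accepting states and transitions can be recognized in exponential space. Emptiness of such automata is in \EXPSPACE, because nondeterministic and deterministic exponential space coincide~\cite{Sav70}.

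For the full logic only, we use \emph{B\"uchi's theorem}~\cite{Buc62}: from a first-order sentence over $(\Nat,<)$, with a unary predicate for each proposition, one can compute a B\"uchi automaton accepting exactly its models.

\subsection{Allen's relations and the logic \HS}

An \emph{interval} is a set $I=[i,j]\subseteq\Nat$ with $i\le j$; its length is $|I|=j-i+1$. The relation $[i,j]\,\Rel_X\,[i',j']$ is defined as follows:
\[
\begin{array}{lll}
A:\ j=i' & B:\ i=i',\ j'<j\qquad & D:\ i<i',\ j'<j\\
L:\ j<i'\qquad & E:\ i<i',\ j'=j & O:\ i<i'<j<j'.
\end{array}
\]
The inverse of $\Rel_X$ is $\Rel_{\overline X}$, and $\Rel_{\overline B_w}$, $\Rel_{\overline E_w}$ are the reflexive closures of $\Rel_{\overline B}$, $\Rel_{\overline E}$. Below, $X$ ranges over all fourteen relations.

\HS\ formulas are built from $\top$ and propositions by Boolean connectives and the modalities $\dia{X}$, with duals $\bx{X}=\neg\dia{X}\neg$. We have $I\models_w p$ if $p\in w(i)$ for all $i\in I$, and $I\models_w\dia{X}\psi$ if $J\models_w\psi$ for some $J$ with $I\,\Rel_X\,J$. We write $w\models\psi$ for $[0,0]\models_w\psi$. The size $|\psi|$ counts distinct subformulas. Fragments are named by the relations they use. We need the \AB\ formulas
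\[
\len_1=\neg\dia{B}\top,\qquad \len_2=\dia{B}\top\wedge\bx{B}\len_1,\qquad \Right(\psi)=\dia{A}(\len_1\wedge\psi).
\]
The first two define the intervals of length $1$ and $2$. The third holds at $[i,j]$ iff $\psi$ holds at $[j,j]$.

\section{Parametric Interval Temporal Logic}

\textbf{Syntax and semantics of \PHS.} Following~\cite{BP22}, fix disjoint finite sets of \emph{upward} parameters $u$ and \emph{downward} parameters $\ell$. With ${\prec}\in\{<,\le\}$ and ${\succ}\in\{>,\ge\}$, the formulas of \PHS\ are
\begin{align*}
\varphi::={}&\top\mid p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\dia{X}\varphi\mid\bx{X}\varphi\mid{}\\
&\dia{X}_{\prec u}\varphi\mid\dia{X}_{\succ\ell}\varphi\mid\bx{X}_{\prec\ell}\varphi\mid\bx{X}_{\succ u}\varphi.
\end{align*}
The fragment \PFrag\ restricts $X$ to $A,B,\overline B,\overline B_w$. An \HS\ formula is regarded as a \PHS\ formula by pushing negations inwards and writing $\neg\top$ as $p\wedge\neg p$.

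A \emph{valuation} $\alpha$ maps parameters to positive integers. Under $\alpha$, a modality with subscript ${\sim}z$ ranges only over the related intervals $J$ with $|J|\sim\alpha(z)$. We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at $[0,0]$ in $w$ under $\alpha$, and put
\begin{align*}
S(\varphi)&=\{\alpha : (w,\alpha)\models\varphi\text{ for some trace }w\},\\
V(\Ku,\varphi)&=\{\alpha : (w,\alpha)\models\varphi\text{ for all }w\in\Lang(\Ku)\}.
\end{align*}
\emph{Satisfiability} asks whether $S(\varphi)\ne\emptyset$, and \emph{model checking} whether $V(\Ku,\varphi)\ne\emptyset$.

\medskip\noindent
\textbf{Removing the parameters.} Let the \emph{test} $(\len\sim z)$ hold at $I$ iff $|I|\sim\alpha(z)$. By definition,
\[
\dia{X}_{\sim z}\psi\equiv\dia{X}\bigl((\len\sim z)\wedge\psi\bigr),\qquad
\bx{X}_{\sim z}\psi\equiv\bx{X}\bigl((\len\not\sim z)\vee\psi\bigr),
\]
where $\not\sim$ is the complementary comparison. Once $\varphi$ is rewritten in this way, parameters occur only in tests $(\len\prec u)$ and $(\len\succ\ell)$, and no test is negated.

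Take a fresh proposition $c$, and call a position \emph{marked} if it carries $c$. A \emph{marking} of $w$ is obtained by adding $c$ at position $0$ and at infinitely many other positions. A \emph{block} runs from one mark up to, but not including, the next. The \AB\ formula
\[
\Short=\neg\dia{B}\bigl(\Right(c)\wedge\dia{B}\Right(c)\bigr)
\]
holds at $[i,j]$ iff at most one of $i,\dots,j-1$ is marked. Let $\varphi^c$ be the \HS\ formula obtained by the substitution
\[
(\len\prec u)\mapsto\Short,\qquad(\len>\ell)\mapsto\dia{B}\top,\qquad(\len\ge\ell)\mapsto\top.
\]
It has size $O(|\varphi|)$, and it lies in \Frag\ if $\varphi$ lies in \PFrag. For $k\ge1$, let $\alpha_k$ give the value $2k+1$ to all upward parameters and the value $1$ to all downward ones.

\begin{lemma}\label{lem:marks}
Let $\varphi$ be a \PHS\ formula, $w'$ a marking of $w$, and $k\ge1$.
\begin{enumerate}
\item If all blocks have length at least $k$, and $\alpha(u)\le k$ for all upward $u$, then $(w,\alpha)\models\varphi$ implies $w'\models\varphi^c$.
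\item If all blocks have length at most $k$, then $w'\models\varphi^c$ implies $(w,\alpha_k)\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operators $\wedge$, $\vee$, $\dia{X}$, $\bx{X}$ are monotone, so it suffices to compare each test with its substitute at every interval.

(1) An interval of length at most $k$ contains at most one mark, so $(\len\prec u)$ implies $\Short$. The other tests imply their substitutes because $\alpha(\ell)\ge1$.

(2) Any $2k$ consecutive positions contain two marks. So $\Short$ forces length at most $2k$, which implies $(\len\prec u)$. The other tests are equivalent to their substitutes because $\alpha_k(\ell)=1$.
\end{proof}

\section{Decision procedures for \PHS}

We first build automata for parameter-free formulas (Subsection~\ref{sec:aut}) and prove hardness (Subsection~\ref{sec:hard}). The two theorems follow in Subsection~\ref{sec:solve}.

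\subsection{Translation of \HS\ into B\"uchi automata}\label{sec:aut}

\textbf{Types and histories.} Let $\theta$ be an \Frag\ formula. Treat $\Right$ as a primitive operator, and let the atom $\hat p$ hold at $[i,j]$ iff $p\in w(j)$. By the equivalences
\[
p\equiv\hat p\wedge\bx{B}\hat p,\qquad
\diaBtW\psi\equiv\psi\vee\diaBt\psi,\qquad
\dia{A}\psi\equiv\Right(\psi\vee\diaBt\psi),
\]
we may assume that $\theta$ is built from $\top$ and the atoms $\hat p$ using $\neg$, $\wedge$, $\Right$, $\dia{B}$ and $\diaBt$. Its size grows only by a constant factor. Let $\Phi$ be the set of its subformulas. In a trace $w$, the \emph{type} and the \emph{history} of $[i,j]$ are
\[
\tp(i,j)=\{\psi\in\Phi:[i,j]\models_w\psi\},\qquad
\hist(i,j)=\bigcup_{i\le m<j}\tp(i,m).
\]
Thus $\hist(i,i)=\emptyset$ and $\hist(i,j+1)=\hist(i,j)\cup\tp(i,j)$.

\begin{lemma}\label{lem:hist}
If $i,i'\le j$ and $\hist(i,j)=\hist(i',j)$, then $\tp(i,j)=\tp(i',j)$.
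\end{lemma}
\begin{proof}
We show by structural induction that each formula of $\Phi$ has the same value at $[i,m]$ and $[i',m]$, for all $m\ge j$. The values of atoms and of formulas $\Right(\psi)$ depend only on $m$. For $\neg$, $\wedge$ and $\diaBt$, apply the induction hypothesis. Finally, $\dia{B}\psi$ holds at $[i,m]$ iff $\psi\in\hist(i,j)$ or $\psi$ holds at some $[i,m']$ with $j\le m'<m$. Neither alternative changes when $i'$ replaces $i$.
\end{proof}

So the intervals ending at a given position are described by one map from histories to types. The automaton guesses these maps.

\begin{proposition}\label{prop:aut}
From an \HS\ formula $\theta$ one can compute a B\"uchi automaton $\Au_\theta$ accepting exactly its models. For $\theta$ in \Frag, it can be taken exponentially presented, with $2^{2^{O(|\theta|)}}$ states.
\end{proposition}
\begin{proof}
The semantics of \HS\ is first-order in the endpoints of intervals, so the first claim follows from B\"uchi's theorem.

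For the second, take $\Phi$ as above and let $n=|\Phi|$. A \emph{table} is a partial map $T$ from $2^\Phi$ to $2^\Phi$ that is defined at $\emptyset$. The states are the tables, and $T$ is initial if $\theta\in T(\emptyset)$. There is a transition from $T$ to $T'$ on the letter $a$ if the following holds for every $H$ in the domain of $T$. The set $H^+=H\cup T(H)$ is in the domain of $T'$, membership in $T(H)$ respects $\top$, $\neg$ and $\wedge$, and, for the remaining formulas of $\Phi$,
\[
\begin{array}{rcl}
\hat p\in T(H)&\iff&p\in a,\\
\Right(\psi)\in T(H)&\iff&\psi\in T(\emptyset),\\
\dia{B}\psi\in T(H)&\iff&\psi\in H,\\
\diaBt\psi\in T(H)&\iff&\psi\in T'(H^+)\ \text{ or }\ \diaBt\psi\in T'(H^+).
\end{array}
\]
Say that $T$ \emph{postpones} the pair $(H,\psi)$ if $T(H)$ is defined, is a subset of $H$, and contains $\diaBt\psi$ but not $\psi$. A run is accepting if, for each pair, infinitely many of its tables do not postpone that pair.

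There are at most $(2^n+1)^{2^n}$ tables and $n2^n$ pairs, and all the conditions can be checked by scanning the tables. Adding the counter of Section~\ref{sec:prel} therefore gives a B\"uchi automaton of the required size and presentation.

\emph{Every model is accepted.} Let $w\models\theta$. By Lemma~\ref{lem:hist}, the assignments $\hist(i,j)\mapsto\tp(i,j)$, for $i\le j$, define a table $T_j$. By the semantics, $T_0T_1\cdots$ is a run on $w$. Suppose that every $T_m$ with $m\ge j$ postpones $(H,\psi)$, and choose $i\le j$ with $\hist(i,j)=H$. Since $T_m(H)\subseteq H$, induction gives $\hist(i,m)=H$ for all $m\ge j$. Then $[i,j]$ satisfies $\diaBt\psi$, while no $[i,m]$ with $m>j$ satisfies $\psi$. This is impossible, so the run is accepting.

\emph{Every accepted trace is a model.} Let $T_0T_1\cdots$ be an accepting run on $w$. For $i\le j$ put
\[
H_{i,i}=\emptyset,\qquad\tau(i,j)=T_j(H_{i,j}),\qquad H_{i,j+1}=H_{i,j}\cup\tau(i,j).
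\]
These sets are defined by the condition on $H^+$. We check that the labelling $\tau$ obeys every semantic clause. Structural induction then gives $\tau=\tp$, and $\theta\in T_0(\emptyset)=\tau(0,0)$ gives $w\models\theta$.

All clauses except that of $\diaBt$ are immediate, since $T_j(\emptyset)=\tau(j,j)$ and $H_{i,j}=\bigcup_{i\le m<j}\tau(i,m)$. Let $\diaBt\psi\in\Phi$. If $\psi\in\tau(i,m)$ for some $m>j$, then the last transition rule, applied backwards from $m$, gives $\diaBt\psi\in\tau(i,j)$. Conversely, suppose that $\diaBt\psi\in\tau(i,j)$ but $\psi\notin\tau(i,m)$ for all $m>j$. The same rule gives $\diaBt\psi\in\tau(i,m)$ for all $m>j$. The sets $H_{i,m}$ grow with $m$, so they are eventually equal to some $H$, and from then on $T_m(H)\subseteq H$. Hence all but finitely many $T_m$ postpone $(H,\psi)$, contrary to acceptance.
\end{proof}

\subsection{Encoding computations in \AB}\label{sec:hard}

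Fix a deterministic Turing machine $M$ with one semi-infinite tape that halts on all inputs and works in exponential space.

\begin{lemma}\label{lem:enc}
There are a Kripke structure $\Ku$ and a propositional formula $\acc$, depending only on $M$, with the following property. From a non-empty input $x$ one can compute in polynomial time an \AB\ formula $\psi_x$ with exactly one model $w_x$, and $w_x\in\Lang(\Ku)$. Some position of $w_x$ satisfies $\acc$ iff $M$ accepts $x$, and any such position is at least the running time of $M$ on $x$.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of the tape symbols, including the blank $\#$, and the state--symbol pairs. Let $r=|x|$. Choose $n$, polynomial in $r$, such that each configuration can be written as a word of length $m=2^n$ over $\Gamma$, with a blank at each end that the head never visits. Concatenate the configurations, repeating the last one forever. The resulting word $a_0a_1\cdots$ is determined by its prefix $a_0\cdots a_r$ (a blank, then the input with the initial state), by $a_{r+1}=\dots=a_m=\#$, and by
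\[
a_{t+m+1}=f(a_t,a_{t+1},a_{t+2})\qquad(t\ge0),
\]
where $f$ is the local update rule of $M$.

Let $\AP=\Gamma\cup\{b\}$. The trace $w_x$ consists of \emph{cells} of $n$ positions each. Cell $t$ carries $a_t$ at its first position, and no other element of $\Gamma$. Along the cell, $b$ spells the \emph{address} $t\bmod m$, least significant bit first. Put
\begin{gather*}
\Next\psi=\dia{A}(\len_2\wedge\Right(\psi)),\qquad
\Always\psi=\bx{A}\Right(\psi),\qquad
\Left(\psi)=\dia{B}(\len_1\wedge\psi),\\
\cell=\bigvee\Gamma,\qquad
\same=\Left(\cell)\wedge\Right(\cell)\wedge\bigwedge_{h<n}\bigl(\Left(\Next^hb)\leftrightarrow\Right(\Next^hb)\bigr).
\end{gather*}
At singletons, $\Next$ and $\Always$ mean ``next'' and ``always''. Let $\psi_x$ be the conjunction of the following formulas, where $\oplus$ is exclusive or and $a,a',a''$ range over $\Gamma$:
\begin{gather}
\cell\wedge\Always\Bigl(\cell\to\Next^n\cell\wedge\bigwedge_{0<h<n}\neg\Next^h\cell\Bigr)\wedge\Always\bigwedge_{a\ne a'}\neg(a\wedge a'),\label{f1}\\
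\Bigl(\bigwedge_{h<n}\neg\Next^hb\Bigr)\wedge\Always\Bigl(\cell\to\bigwedge_{h<n}\Bigl(\Next^{n+h}b\leftrightarrow\bigl(\Next^hb\oplus\bigwedge_{g<h}\Next^gb\bigr)\Bigr)\Bigr),\label{f2}\\
\Bigl(\bigwedge_{t\le r}\Next^{tn}a_t\Bigr)\wedge\bx{A}\bigl(\dia{B}^{(r+1)n}\top\wedge\neg\dia{B}\same\to\Right(\cell\to\#)\bigr),\label{f3}\\
\begin{split}
\bx{A}\bx{A}\bigwedge_{a,a',a''}\bigl(&\same\wedge\neg\dia{B}\same\wedge\Left(a\wedge\Next^na'\wedge\Next^{2n}a'')\\[-2ex]
&\qquad\to\Right(\Next^nf(a,a',a''))\bigr).
\end{split}\label{f4}
\end{gather}
Formulas \eqref{f1} and \eqref{f2} define the cells and their addresses. Given these, $\same$ holds at $[i,j]$ iff $i<j$ are first positions of cells with equal addresses. So $\same\wedge\neg\dia{B}\same$ holds exactly at the intervals $[tn,(t+m)n]$, and $\neg\dia{B}\same$ holds at $[0,j]$ iff $j\le mn$. Hence \eqref{f3} fixes $a_0,\dots,a_m$, and \eqref{f4} states the recurrence. Thus $w_x$ is the only model.

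Let $\acc$ be the disjunction of the pairs containing the accepting state. Let $\Ku$ be the complete graph, with loops, on $2^{\AP}$, where each state labels itself and $\{\#\}$ is initial. The remaining claims are then immediate.
\end{proof}

Take $M$ to decide an \EXPSPACE-complete language. Then $M$ accepts $x$ iff $\psi_x\wedge\dia{A}\Right(\acc)$ is satisfiable, iff every trace of $\Ku$ satisfies $\psi_x\to\dia{A}\Right(\acc)$. This proves:

\begin{corollary}\label{cor:hard}
Satisfiability and model checking are \EXPSPACE-hard already for parameter-free \AB\ formulas.
\end{corollary}

\subsection{Deciding satisfiability and model checking of \PHS}\label{sec:solve}

Fix a \PHS\ formula $\varphi$.

\medskip\noindent
\textbf{Satisfiability.} Let $\Au$ be the automaton of Proposition~\ref{prop:aut} for $\varphi^c\wedge c\wedge\bx{A}\dia{A}\Right(c)$. It accepts exactly the markings that satisfy $\varphi^c$. Let $N$ be its number of states.

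If $(w,\alpha)\models\varphi$, then by Lemma~\ref{lem:marks}(1) $\Au$ accepts any marking of $w$ with sufficiently long blocks. Conversely, if $\Au$ accepts some word, it accepts a marking $xy^\omega$ with $|x|,|y|\le N$. Since $y$ contains a mark, all blocks have length at most $2N$, and Lemma~\ref{lem:marks}(2) gives $\alpha_{2N}\in S(\varphi)$. Hence
\[
S(\varphi)\ne\emptyset\iff\Au\text{ accepts some word}\iff\alpha_{2N}\in S(\varphi).
\]
For $\varphi$ in \PFrag, the automaton $\Au$ is exponentially presented and $N=2^{2^{O(|\varphi|)}}$. With Corollary~\ref{cor:hard}, this proves the first theorem.

\begin{theorem}\label{thm:sat}
The satisfiability problem is decidable for \PHS\ and \EXPSPACE-complete for \PFrag. If $\varphi$ is in \PFrag\ and $S(\varphi)\ne\emptyset$, then $S(\varphi)$ contains a valuation whose values are at most $2^{2^{O(|\varphi|)}}$.
\end{theorem}

\noindent
\textbf{Model checking.} Let $\Bu$ be the product of $\Ku$ and $\Au_{\neg\varphi^c}$. In a state $(s,q)$ it reads a letter $a$ with $a\cap\AP=\Lab(s)$, and follows an edge of $\Ku$ and an $a$-transition of $\Au_{\neg\varphi^c}$. The state is initial if both components are, and accepting if $q$ is. So $\Bu$ accepts a marking $w'$ of $w$ iff $w\in\Lang(\Ku)$ and $w'\not\models\varphi^c$. Let $N$ now be the number of states of $\Bu$.

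\begin{lemma}\label{lem:mc}
The following are equivalent:
\begin{enumerate}
\item[(a)] $V(\Ku,\varphi)=\emptyset$;
\item[(b)] $\alpha_{N+1}\notin V(\Ku,\varphi)$;
\item[(c)] $\Bu$ accepts a marking whose blocks all have length $N+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (a) implies (b). Assume (b), and take $w\in\Lang(\Ku)$ with $(w,\alpha_{N+1})\not\models\varphi$. Mark the multiples of $N+1$. By Lemma~\ref{lem:marks}(2), this marking violates $\varphi^c$, which gives (c).

Assume (c), and fix an accepting run on such a marking. Let $\alpha$ be any valuation, and let $k\ge1$ bound its values. Each block has $N$ consecutive unmarked letters, so the run goes through a non-empty cycle while reading them. In every block, traverse one such cycle $k$ times. The new run is still accepting, and it reads a marking whose blocks have length at least $k$. This is a marking of some $w\in\Lang(\Ku)$, and it violates $\varphi^c$. By Lemma~\ref{lem:marks}(1), $(w,\alpha)\not\models\varphi$. Thus (a) holds.
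\end{proof}

Condition (c) is non-emptiness of the product of $\Bu$ with a counter modulo $N+1$ that requires a mark exactly when its value is $0$. It is therefore decidable. For $\varphi$ in \PFrag, we have $N=|\Ku|\cdot2^{2^{O(|\varphi|)}}$, and with the counter in binary this product is exponentially presented. The values of $\alpha_{N+1}$ are at most $2N+3$. With Corollary~\ref{cor:hard}, this proves the second theorem.

\begin{theorem}\label{thm:mc}
The model checking problem is decidable for \PHS\ and \EXPSPACE-complete for \PFrag. If $\varphi$ is in \PFrag\ and $V(\Ku,\varphi)\ne\emptyset$, then $V(\Ku,\varphi)$ contains a valuation whose values are at most $|\Ku|\cdot2^{2^{O(|\varphi|)}}$.
\end{theorem}

The double exponential cannot be avoided in either theorem. This was shown in~\cite{BP22}, and here it needs no new encoding.

\begin{proposition}
There are a Kripke structure $\Ku$ and formulas $\varphi_r,\varphi'_r$ $(r\ge1)$ over its propositions, of size polynomial in $r$ and using only $A$, $B$ and one parameter $u$, such that $S(\varphi_r)$ and $V(\Ku,\varphi'_r)$ are non-empty and contain only valuations with $\alpha(u)>2^{2^r}$.
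\end{proposition}
\begin{proof}
Let $M$, on an input $x$ of length $r$, count through all binary strings of length $2^r$ and then accept. Apply Lemma~\ref{lem:enc}, and put
\[
\varphi_r=\psi_x\wedge\dia{A}_{\le u}\Right(\acc),\qquad
\varphi'_r=\neg\psi_x\vee\dia{A}_{\le u}\Right(\acc).
\]
Both sets consist of the valuations with $\alpha(u)>j$, where $j\ge2^{2^r}$ is the first position of $w_x$ satisfying $\acc$.
\end{proof}

\section{Conclusion}

The upper bounds of~\cite{BP22} follow from two facts about the logic and elementary arguments on cycles in B\"uchi automata. First, parameters occur only in positive length tests, which marks approximate from both sides. Second, in \Frag\ the history and the right endpoint of an interval determine its type. For full \PHS, our procedure relies on B\"uchi's theorem and, like that of~\cite{BP22}, gives no elementary bound. We have not addressed the expressiveness questions raised there.

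\end{document}
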